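\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AT}{{ss}}
\newcommand{\CO}{{s\bar{s}}}
\newcommand{\NT}{{\bar{s}\bar{s}}}

\title{\bf A short weighting proof of identification\\ for confounded principal strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal causal effects compare treatments within latent strata, and they are harder to recover when the treatment and the strata share an unmeasured cause. Luo, Li, Miao and He identify these effects nonparametrically from two negative controls and a confounding bridge function. Their proof solves mixture equations for the conditional outcome means and then averages the solutions within each stratum. In this paper, we give a shorter proof that does not introduce these means. We write down a weight whose conditional expectation given the stratum is the indicator of the target stratum. Two moments verify this property, and an explicit formula for every principal causal effect follows at once. As in the original theorem, the formula takes a bridge function as input. We also prove that a completeness condition lets the observed data supply this input, and show by an example that identification from the observed distribution alone can fail without such a condition.
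\end{abstract}

\noindent\textbf{Keywords}: Causal Inference; Negative Control; Principal Stratification; Weighting.

\section{Introduction}

When a treatment affects an intermediate variable as well as an outcome, treated and untreated individuals with the same intermediate value need not be comparable. \citet{FR} therefore group individuals by both potential values of the intermediate variable, and call the treatment effects in these groups principal causal effects. The effect among compliers \citep{AIR} is the best-known example.

Only one of the two potential values is observed, so some observed groups contain two strata. \citet{Ding2011}, \citet{Jiang2016} and \citet{JD} separate the strata with an auxiliary variable that shifts their proportions but leaves their outcome distributions unchanged. These authors obtain the proportions from an ignorable treatment assignment. \citet{Luo} allow the treatment and the strata to be confounded, and obtain the proportions from negative controls and a confounding bridge \citep{Miao2018,Miao2020}. Their main result, Theorem~1 of that paper, identifies the principal causal effects under a linear independence condition.

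Once the proportions are available, the proof of \citet{Luo} works with six unknown regression functions, one for each treatment and stratum. It reads two of them from the observed groups that contain a single stratum, and shows that the other four are the unique solutions of mixture equations. It then relates them to the potential outcomes and averages them, using Bayes' formula for the covariate density within a stratum. The arguments of \citet{Jiang2016} and \citet{JD} also proceed by solving for the mixture components.

In this paper, we replace these steps by a single observation. If a weight $\kappa$ has the same conditional mean as the indicator of a stratum, given the stratum and the covariates, then it can stand in for that indicator in averages of the outcome. Because an observed group contains at most two strata, such a weight has to satisfy just two moment equations. An affine function of the stratum proportion satisfies both. One calculation then covers both treatments and all three strata, and the outcome enters only in its last step.

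The ingredients have precedents. Replacing a latent indicator by a signed weight is the idea of \citet{Abadie}, who does so for compliers with a valid instrument. \citet{DL} weight by principal scores under principal ignorability, which is not assumed here. Our weight is a two-component population version of the weights used for mixtures with varying concentrations; see \citet[Section~2]{MS}. It is also the weight implicit in a least-squares regression on the principal score, which \citet{Sales} use for randomized trials with one-sided noncompliance. Our contribution is to prove the theorem of \citet{Luo} directly from this weight. Sections~\ref{sec:notation} and~\ref{sec:identification} state the assumptions and results. The supplementary material contains complete proofs, which use only elementary properties of conditional expectation.

\section{Notation and assumptions}\label{sec:notation}

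Let $Z\in\{0,1\}$ be the treatment, and let $S_z\in\{0,1\}$ and $Y_z$ be the potential intermediate variable and outcome under treatment $z$. We observe $Z$, $S=S_Z$ and $Y=Y_Z$, together with covariates $C$, a negative control exposure $A$ and a negative control intermediate variable $W$. The confounder $U$ is unobserved. The principal stratum is $G=(S_0,S_1)$, and its values $g=(g_0,g_1)=(1,1),(0,1),(0,0)$ are labelled $\AT,\CO,\NT$. For a stratum of positive probability, the principal causal effect is
\[
\Delta_g=E(Y_1-Y_0\mid G=g).
\]

\begin{assumption}[Monotonicity]\label{a:mono}
$S_1\ge S_0$.
\end{assumption}

\begin{assumption}[Negative control]\label{a:nc}
$(Z,A)\indep(S_0,S_1,W)\mid(C,U)$.
\end{assumption}

\begin{assumption}[Confounding bridge]\label{a:bridge}
Some function $h$, called a bridge function, satisfies
$E\{h(z,W,C)\mid C,U\}=\pr(S=1\mid Z=z,C,U)$ almost surely for $z=0,1$.
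\end{assumption}

\begin{assumption}[Auxiliary independence]\label{a:aux}
$(Z,A,W)\indep(Y_0,Y_1)\mid(G,C)$.
\end{assumption}

These are Assumptions 1, 3, 4 and 5 of \citet{Luo}. Their Assumption~2 states that $Z\indep G\mid(U,A,W,C)$ and $Z\indep(Y_0,Y_1)\mid(G,A,W,C)$. It follows from Assumptions~\ref{a:nc} and~\ref{a:aux} above by weak union, and we do not use it.

We adopt the usual conventions that make these quantities well defined. All variables take values in Euclidean spaces, and $Y_z$ and $h(z,W,C)$ are integrable. Assumption~\ref{a:bridge} conditions on each treatment level for almost every $(C,U)$, and so presupposes positivity: $0<\pr(Z=1\mid C,U)<1$ almost surely. From now on, $g$ ranges over the three strata allowed by monotonicity.

Write $\omega_g(Z,A,C)=\pr(G=g\mid Z,A,C)$. Together with the observed distribution, this function determines
\begin{equation}\label{eq:scores}
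\begin{aligned}
\pi_g(C)&=\pr(G=g\mid C)=E\{\omega_g(Z,A,C)\mid C\},\\
\eta_g(z,A,C)&=\pr(G=g\mid Z=z,S=g_z,A,C)
=\frac{\omega_g(z,A,C)}{\pr(S=g_z\mid Z=z,A,C)}.
\end{aligned}
\end{equation}

\section{Identification}\label{sec:identification}

\subsection{Nonparametric identification by weighting}

Fix $z$ and $g$. Members of stratum $g$ who receive treatment $z$ are found in the observed group $B=\{Z=z,S=g_z\}$. Let $\eta=\eta_g(z,A,C)$, $m=E(\eta\mid B,C)$ and $v=\var(\eta\mid B,C)$. Define
\begin{equation}\label{eq:kappa}
\kappa_{z,g}=\frac{\pi_g(C)\,\one(B)}{\pr(B\mid C)}\,\{1+b(\eta-m)\},
\qquad b=\frac{1-m}{v},
\end{equation}
with $b=0$ where $v=0$, and $\kappa_{z,g}=0$ where $\pr(B\mid C)=0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:mono}--\ref{a:bridge} hold, and let $h$ be any bridge function.
\begin{itemize}
\item[(i)] The proportions of the principal strata are
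\begin{equation}\label{eq:omega}
\begin{aligned}
\omega_{\AT}(Z,A,C)&=E\{h(0,W,C)\mid Z,A,C\},\\
\omega_{\NT}(Z,A,C)&=1-E\{h(1,W,C)\mid Z,A,C\},\\
\omega_{\CO}(Z,A,C)&=1-\omega_{\AT}(Z,A,C)-\omega_{\NT}(Z,A,C).
\end{aligned}
\end{equation}
\item[(ii)] Let Assumption~\ref{a:aux} hold as well, and suppose that for almost every $c$ each of the pairs
\begin{equation}\label{eq:li}
\{\eta_{\CO}(0,A,c),\eta_{\NT}(0,A,c)\},\qquad
\{\eta_{\CO}(1,A,c),\eta_{\AT}(1,A,c)\}
\end{equation}
is linearly independent. Then
\begin{equation}\label{eq:key}
E\{\one(G=g)Y_z\mid C\}=E(\kappa_{z,g}Y\mid C)
\end{equation}
for all $z$ and $g$, and the principal causal effects are identified by
\begin{equation}\label{eq:delta}
\Delta_g=\frac{E\left[E\{(\kappa_{1,g}-\kappa_{0,g})Y\mid C\}\right]}{E\{\pi_g(C)\}}.
\end{equation}
\end{itemize}
\end{theorem}

This is Theorem~1 of \citet{Luo}, with formula~\eqref{eq:delta} in place of the assertion that $\Delta_g$ is identifiable. By \eqref{eq:scores}--\eqref{eq:omega}, the formula involves only $h$ and the observed distribution. The functions in~\eqref{eq:li} are conditional probabilities, so linear independence is understood up to null sets of the law of $A$ given $Z=S=z$ and $C=c$. Each pair sums to one. The condition therefore says exactly that its members are not constant, that is, $v>0$.

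To see how the weight works, suppose that within $B$ the proportion $\eta$ equals $1/3$ or $2/3$ with equal probability. The factor in braces in~\eqref{eq:kappa} is then $-2$ or $4$. After weighting by this factor, stratum $g$ has mass $(-2/3+8/3)/2=1$, and the other stratum has mass $(-4/3+4/3)/2=0$. Under Assumption~\ref{a:aux}, the weight is independent of $Y_z$ within each stratum, so the outcomes of the other stratum cancel as well.

\subsection{Identification when the bridge function is unknown}

Theorem~\ref{thm:main}, like the original, starts from a bridge function, whose definition involves $U$. To find one from data, \citet{Luo} add a completeness condition and solve
\begin{equation}\label{eq:obs}
E\{S-h(Z,W,C)\mid Z,A,C\}=0.
\end{equation}
This step is standard for negative controls, and we include it to keep the account self-contained.

\begin{proposition}\label{prop:complete}
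Let Assumption~\ref{a:nc} and positivity hold. Suppose that, for $z=0,1$ and almost every $c$, a square-integrable $f(U)$ with $E\{f(U)\mid Z=z,A,C=c\}=0$ must vanish almost surely given $Z=z$ and $C=c$. Then a function $h$ with $h(0,W,C)$ and $h(1,W,C)$ square-integrable is a bridge function if and only if it solves~\eqref{eq:obs}.
\end{proposition}

Under completeness, any square-integrable solution of~\eqref{eq:obs} may thus be used in Theorem~\ref{thm:main}, and \eqref{eq:delta} becomes a functional of the observed distribution alone. For average treatment effects, it is known that the existence of a bridge function may not suffice for identification \citep{Ghassami}. The next result shows that the same is true here, despite Assumption~\ref{a:aux} and condition~\eqref{eq:li}.

\begin{proposition}\label{prop:example}
There are two finitely supported models that satisfy all conditions of Theorem~\ref{thm:main} and have the same observed distribution, with $\Delta_{\AT}=1$ in one and $\Delta_{\AT}=1/2$ in the other. Their functions $\omega_{\AT}$ also differ.
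\end{proposition}

Identification in the original theorem must therefore be understood relative to a bridge function, as in its original proof, or under a further condition such as completeness. Theorem~\ref{thm:main} and Proposition~\ref{prop:complete} establish both versions.

\section{Discussion}

We have derived the nonparametric identification theorem of \citet{Luo} from two moments of one weight. Their proof is also elementary. The simplification is that the outcome regressions, the mixture equations that determine them, and the change of covariate distribution are no longer needed. The proof of part~(i) is their calculation, shortened by writing the bridge equation as a residual with conditional mean zero, as in \citet{Kallus}. We have not considered their semiparametric and parametric extensions.

Three features of the weight may be useful elsewhere. First, it does not involve the outcome, so replacing $Y_z$ by $\one(Y_z\le y)$ identifies the distribution of each potential outcome in each stratum. Second, the proof uses Assumption~\ref{a:aux} only through $Y_z\indep(Z,A)\mid(G,C)$ for each $z$. Third, both weights for $g=\AT$ vanish when $S=0$, so the formula for $\Delta_{\AT}$ uses no outcome that is truncated by death. On the other hand, the weight can be negative, and it can be large when $v$ is small. It is bounded for fixed $C$ but need not be integrable over $C$, which is why \eqref{eq:delta} is written as an iterated expectation. We make no claim about the efficiency of estimators based on it.

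\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proofs of the theorem and propositions}

Throughout, we work under the conditional law given $C=c$, for $c$ outside a null set, and omit $C$ from the notation. The proof of Theorem~\ref{thm:main} uses neither proposition.

\subsection{The proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) By Assumption~\ref{a:nc}, $\pr(S=1\mid Z=z,U)=E(S_z\mid U)$. Assumptions~\ref{a:nc} and~\ref{a:bridge} therefore give
\[
E\{S_z-h(z,W)\mid Z,A,U\}=E\{S_z-h(z,W)\mid U\}=0,
\]
and hence $E(S_z\mid Z,A)=E\{h(z,W)\mid Z,A\}$. This is~\eqref{eq:omega}, since by monotonicity the indicators of $\AT$, $\NT$ and $\CO$ are $S_0$, $1-S_1$ and $S_1-S_0$.

(ii) Write $\kappa=\kappa_{z,g}$ and $I=\one(G=g)$. If $\pi_g=0$, both sides of~\eqref{eq:key} vanish. Otherwise $\pr(B)\ge E\{\pr(Z=z\mid U)\pr(G=g\mid U)\}>0$, by Assumption~\ref{a:nc} and positivity. We have $m+bv=1$, because \eqref{eq:li} gives $v>0$ when $g_z=z$, and monotonicity gives $\eta=m=1$ when $g_z\ne z$. Since $\eta=E(I\mid B,A)$, definition~\eqref{eq:kappa} yields
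\[
E(\kappa)=\pi_g,\qquad E(\kappa I)=E(\kappa\eta)=\pi_g(m+bv)=\pi_g.
\]
Thus $\kappa$ has mean one in stratum $g$, and $E\{\kappa(1-I)\}=0$. As $\kappa$ vanishes outside $B$, and $B$ meets at most one other stratum, it follows that $E(\kappa\mid G)=I$. Finally, $\kappa$ is a bounded function of $(Z,A,G)$, so by Assumption~\ref{a:aux} it is independent of $Y_z$ given $G$. Using $Y=Y_z$ on $B$, we obtain
\[
E(\kappa Y)=E(\kappa Y_z)=E\{E(\kappa\mid G)\,Y_z\}=E(IY_z).
\]
This is~\eqref{eq:key}. Taking the difference between $z=1$ and $z=0$, averaging over $C$ and dividing by the probability of stratum $g$ gives~\eqref{eq:delta}.
\end{proof}

\subsection{The proof of Proposition~\ref{prop:complete}}

\begin{proof}
Put $r_z(U)=E\{S_z-h(z,W)\mid U\}$, which is square-integrable. By Assumption~\ref{a:nc}, $h$ is a bridge function exactly when $r_0(U)=r_1(U)=0$ almost surely, and
\[
E\{S-h(Z,W)\mid Z=z,A\}=E\{r_z(U)\mid Z=z,A\}.
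\]
Every bridge function therefore solves~\eqref{eq:obs}. Conversely, \eqref{eq:obs} and completeness give $r_z(U)=0$ almost surely given $Z=z$, and hence almost surely by positivity.
\end{proof}

\subsection{The proof of Proposition~\ref{prop:example}}

\begin{proof}
We construct one model for each $\theta\in\{1,2\}$, with $C$ constant. For $z,a,n\in\{0,1\}$, set
\[
w_{\AT}(z,a)=\frac{\theta^z(1+a)}{8},\qquad
w_{\CO}(z,a)=\frac34-w_{\AT}(z,a),\qquad
w_{\NT}(z,a)=\frac14,
\]
and let $q_z(n)$ equal $3/5$ if $n=z$ and $2/5$ otherwise. Then $Q_{z,a}(g,n)=w_g(z,a)q_z(n)$ is a probability mass function. The ratios $w_g(1,a)/w_g(0,a)$ lie in $[1/2,2]$ and the ratios $q_1(n)/q_0(n)$ lie in $[2/3,3/2]$. Hence $Q_{1,a}/Q_{0,a}$ lies in $[1/3,3]$, and
\[
P_{t,a}=(3Q_{t,a}-Q_{1-t,a})/2,\qquad t=0,1,
\]
is also a probability mass function.

Let $A$ and $T$ be independent Bernoulli$(1/2)$ variables, and put $U=(A,T)$. Given $U$, draw $Z\in\{0,1\}$ with $\pr(Z=T\mid U)=3/4$, and independently draw $(G,N)$ from $P_{T,A}$. Put $W=(A,N)$, $Y_0=0$ and $Y_1=\one(G=\AT)\,\xi$, where $\xi$ is Bernoulli$(1/\theta)$ and independent of $(U,Z,G,N)$. Then $\Delta_{\AT}=1/\theta$.

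We first check the assumptions. Positivity and Assumptions~\ref{a:mono}, \ref{a:nc} and~\ref{a:aux} hold by construction. Since $E(N\mid U)=(3+4T)/10$, the variable $T^*=(10N-3)/4$ satisfies $E(T^*\mid U)=T$. With $p_z(a,t)=\pr(S_z=1\mid A=a,T=t)$, Assumption~\ref{a:bridge} therefore holds for
\[
h(z,W)=(1-T^*)\,p_z(A,0)+T^*p_z(A,1).
\]
Given $(Z,A)=(z,a)$, we have $T=z$ with probability $3/4$, so $(G,N)$ has mass function $(3P_{z,a}+P_{1-z,a})/4=Q_{z,a}$. Thus $\omega_g=w_g$, and in particular $\omega_{\AT}$ depends on $\theta$. Moreover,
\[
\eta_{\AT}(1,a)=\frac{\theta(1+a)}{6},\qquad \eta_{\NT}(0,a)=\frac{2}{7-a}.
\]
Neither function is constant, so the pairs in~\eqref{eq:li} are linearly independent.

We finally compute the observed distribution. The pair $(Z,A)$ is uniform on $\{0,1\}^2$. Given this pair, $N$ has mass function $q_Z$ and is independent of $(S,Y)$. The binary variables $S$ and $Y$ satisfy $Y\le S$, so their conditional law is determined by their means:
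\[
\begin{aligned}
E(S\mid Z=0,A)&=(1+A)/8, &\qquad E(Y\mid Z=0,A)&=0,\\
E(S\mid Z=1,A)&=3/4, &\qquad E(Y\mid Z=1,A)&=(1+A)/8.
\end{aligned}
\]
None of these quantities depends on $\theta$, so $(Z,A,W,S,Y)$ has the same distribution in both models.
\end{proof}

\end{document}
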